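# The optimal worst-case gain of deviations in frugal forward-backward splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frugal splitting methods remain convergent when their arguments are shifted by deviation vectors that obey a norm inequality with parameters $\xi_k$. We determine how much the best choice of deviations can gain. For constant relaxation and every sequence $\{\xi_k\}\subseteq[0,1]$, the optimal worst-case squared residual after $K$ iterations has order $1/\Gamma_K$, where $\Gamma_K\in[K,K^2]$ is an explicit sum of products of the numbers $\sqrt{\xi_k}$. The lower bound holds even for deviations chosen with knowledge of the solution, and a linear rule that needs no training attains it. For slowly increasing parameters we also find the asymptotic constant. In particular, for the Douglas–Rachford method with constant $\xi<1$, the optimal gain is exactly $(1+\sqrt\xi)/(1-\sqrt\xi)$.

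## 1 Introduction

Let $\mathcal H$ be a real Hilbert space. We consider the problem of finding $x\in\mathcal H$ with
$$0\in\sum_{i=1}^nF_i(x)+\sum_{j=1}^mB_j(x),\tag{1}$$
where $n\ge2$, $m\ge0$, each $F_i$ is maximally monotone, and each $B_j$ is $\frac1{L_j}$-cocoercive.

Frugal methods for (1) call each resolvent and each forward operator once per iteration. Their storage requirements were determined in [1, 2, 3], and Åkerman et al. [4] parametrized the averaged methods of minimal lifting by matrices.

Deviations were introduced by Banert et al. [5] for convex minimization and by Sadeghi et al. [6] for monotone inclusions. Fu, Zheng, Dong, Qin and Zhao [7] added them to the framework of [4]. With constant relaxation, their method is the following. The matrices are specified in Section 2.

---
**Algorithm 1.1** ([7]).

**Input:** $\gamma\in(0,1)$, $\{\xi_k\}\subseteq[0,1]$, $z^0\in\mathcal H^{n-1}$, $u^0=0$, $v^0=0$. For $k=0,1,\dots$:

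1. $x^k=J_{DF}\big(DNx^k+DM(z^k+v^k)-DCB(Qx^k+u^k)\big)$.
2. $r^k=M^\top x^k$ and $z^{k+1}=z^k-\gamma r^k$.
3. Choose $u^{k+1}\in\mathcal H^m$ and $v^{k+1}\in\mathcal H^{n-1}$ with
$$\frac{\gamma}{1-\gamma}\|v^{k+1}\|^2+\frac{\gamma(1+\theta)}2\|u^{k+1}\|^2_{L^{-1}}\le\xi_k\frac{1-\gamma}{\gamma}\Big\|z^{k+1}-z^k+\frac{\gamma}{1-\gamma}v^k\Big\|^2.\tag{2}$$
---

Weak convergence is proved in [7] when $\xi_k\le1-\epsilon$. In the experiments there, a neural network selects the deviations, and the saving is substantial in one case and slight in the other. This raises a question: *how much can any choice of deviations gain under (2), and which choice is best?*

Several related rates are known. Without deviations, the worst-case squared residual has order $1/K$. Sharp constants were found by Gu and Yang [8] for the proximal point method and by Lieder [9] for Krasnosel'skiĭ–Mann iterations. Anchoring and momentum give the order $1/K^2$ [10, 11, 12], which is optimal for black-box methods [13]. That lower bound does not involve $\xi_k$, and it does not apply to rules with prior knowledge of the problem.

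The closest work is by Sadeghi et al. [14]. They obtain rates up to $O(1/K^2)$ by changing both the iteration and the norm inequality, and they regard such rates as unavailable in the original scheme. They also propose a linear deviation rule with a constant coefficient, prove its weak convergence, and observe a large speed-up numerically. We know of no earlier lower bound over all admissible deviations, or optimality result for a deviation rule.

In this work, we show that the answer is governed by
$$\Gamma_K=\sum_{i,j=0}^{K-1}\pi_{ij},\qquad \pi_{ij}=\prod_{\min(i,j)\le l<\max(i,j)}\sqrt{\xi_l}.\tag{3}$$
Let $\mathcal E_K$ be the worst-case squared residual under the best deviations (Definition 2.1). We prove that
$$\mathcal E_K\asymp1/\Gamma_K$$
for all admissible matrices, uniformly over all sequences $\{\xi_k\}\subseteq[0,1]$. We also prove that
$$\mathcal E_K\sim\frac1{e\,\gamma(1-\gamma)\,\Gamma_K}$$
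in two situations: for all admissible matrices when $\xi_k$ increases slowly to $1$, and for a class containing the Douglas–Rachford method when $\xi_k\equiv\xi<1$. Thus no deviations improve the order $1/K$ under the assumptions of [7]. Once the margin $\epsilon$ is removed, the unchanged inequality (2) permits every exponent from $1$ to $2$.

Section 2 fixes the notation. Section 3 presents the deviation rule and proves the bounds. Section 4 evaluates them for specific parameters.

## 2 Preliminaries

Matrices act blockwise on products of $\mathcal H$, and $J_A=(\mathrm{Id}+A)^{-1}$. We write $F=F_1\times\dots\times F_n$, $B=B_1\times\dots\times B_m$, $L=\operatorname{diag}(1/L_1,\dots,1/L_m)$ and $\|x\|_H^2=\langle x,Hx\rangle$. A vector of ones is denoted by $\mathbf 1$. The following conditions from [7] hold throughout.

**Assumption 2.1.** The number $\theta$ is positive, and $M\in\mathbb R^{n\times(n-1)}$, $S\in\mathbb R^{n\times n}$ and $C,Q^\top\in\mathbb R^{n\times m}$ satisfy:

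- (a) $\ker M^\top=\mathbb R\mathbf 1$.
- (b) $C^\top\mathbf 1=Q\mathbf 1=\mathbf 1$, and there are integers $0=A_1\le\dots\le A_n=m$ with $C_{ij}=0$ for $j>A_i$ and $Q_{ji}=0$ for $j\le A_i$.
- (c) $S=S^\top$, $\mathbf 1^\top S\mathbf 1=0$ and $S\succeq MM^\top+\frac12(1+\frac1\theta)(C^\top-Q)^\top L^{-1}(C^\top-Q)$.

By (a), each row $M_i$ of $M$ is nonzero. By (c),
$$\tau:=\min_i S_{ii}/\|M_i\|^2\ge1.$$
We have $\tau=1$ whenever $m=0$ and $S=MM^\top$, as in the Douglas–Rachford method.

Let $D=\operatorname{diag}(2/S_{ii})$, and let $-N$ be the strictly lower triangular part of $S$. Step 1 of Algorithm 1.1 then determines $x_1^k,\dots,x_n^k$ in turn. Define
$$R(y)=M^\top x,\quad\text{where } x=J_{DF}(DNx+DMy-DCB(Qx)).$$
The method without deviations iterates $T=\mathrm{Id}-\gamma R$, which has a fixed point exactly when (1) is solvable [7, Lemma 3.1]. The next lemma is known [4, 7].

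**Lemma 2.1.** *The operator $\mathrm{Id}-R$ is nonexpansive.*

*Proof.* Let $\Delta y$, $\Delta x$ and $\Delta B$ be the differences of $y$, $x$ and $B(Qx)$ between two evaluations. Monotonicity of $F$ and $S=2D^{-1}-N-N^\top$ give
$$\langle M^\top\Delta x,\Delta y\rangle\ge\tfrac12\langle\Delta x,S\Delta x\rangle+\langle C^\top\Delta x,\Delta B\rangle.$$
By cocoercivity, the last term is at least
$$\langle(C^\top-Q)\Delta x,\Delta B\rangle+\|\Delta B\|_L^2\ge-\tfrac14\|(C^\top-Q)\Delta x\|_{L^{-1}}^2.$$
Assumption 2.1(c) yields $2\langle M^\top\Delta x,\Delta y\rangle\ge\|M^\top\Delta x\|^2$, which is the claim. ∎

We use the variables
$$c=\gamma(1-\gamma),\quad\rho_k=\sqrt{\xi_k},\quad w^k=-\frac{v^k}{1-\gamma},\quad y^k=z^k-(1-\gamma)w^k,\quad q^k=w^k+r^k.$$
Inequality (2) implies
$$\|w^{k+1}\|\le\rho_k\|q^k\|,\tag{4}$$
and the two are equivalent when $u^{k+1}=0$. Expanding squares gives
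$$\|z^{k+1}\|^2+c\|q^k\|^2=\|z^k\|^2+c\|w^k\|^2-\gamma\big(2\langle r^k,y^k\rangle-\|r^k\|^2\big).\tag{5}$$
If $u^k=0$, then $r^k=R(y^k)$. Applying the same identity to the difference of two such runs, and using Lemma 2.1, we obtain
$$\|z^{k+1}-\bar z^{k+1}\|^2+c\|q^k-\bar q^k\|^2\le\|z^k-\bar z^k\|^2+c\|w^k-\bar w^k\|^2.\tag{6}$$
The second run may be stationary, with $\bar z^k=z^*\in\operatorname{Fix}T$ and $\bar w^k=\bar q^k=0$.

Put $s_k=\sum_{j=0}^k\pi_{jk}$. Then
$$s_0=1,\qquad s_{k+1}=1+\rho_ks_k,\qquad\Gamma_K=\sum_{k<K}(2s_k-1)\in[K,K^2].\tag{7}$$

**Definition 2.1.** Fix the matrices and the parameters. An *instance* consists of a space $\mathcal H$, operators as in (1), and a point $z^0$ with $\|z^0-z^*\|\le1$ for some $z^*\in\operatorname{Fix}T$. For $K\ge1$, set
$$\mathcal E_K=\sup_{\text{instances}}\ \inf_{\text{deviations satisfying (2)}}\ \min_{0\le k\le K}\|r^k\|^2.$$

The infimum is taken after the instance is known. Hence a lower bound for $\mathcal E_K$ applies to every rule, however it was trained.

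## 3 Main results

We first describe the rule used in all the upper bounds. We then prove the lower bounds and show that the rule attains them.

### 3.1 Algorithm

---
**Algorithm 3.1** (Linear deviations).

**Pick** coefficients $\sigma_k\in[0,\rho_k]$. Run Algorithm 1.1 with
$$u^{k+1}=0,\qquad v^{k+1}=\sigma_k\big(v^k-(1-\gamma)r^k\big).$$
---

Equivalently, $w^{k+1}=\sigma_kq^k$. Thus (2) holds automatically.

**Remark 3.1.** For the proximal point method with constant $\sigma_k$, this is the rule of [14, Section 3.1]. When $1/(1-\sigma_k)$ grows affinely, $\{y^k\}$ obeys a recursion of the fast Krasnosel'skiĭ–Mann form in [12]. The contribution here is the choice of coefficients for a given $\{\xi_k\}$ and the proof of optimality.

**Lemma 3.1.** *In Algorithm 3.1, put $b^k=(1-\gamma)(1-\sigma_k)q^k$. Then*
$$\|r^{k+1}-b^k\|\le\|r^k-b^k\|.$$

*Proof.* We have $y^k-y^{k+1}=\gamma r^k+(1-\gamma)(\sigma_kq^k-w^k)=r^k-b^k$. Therefore $(\mathrm{Id}-R)y^k-(\mathrm{Id}-R)y^{k+1}=r^{k+1}-b^k$, and Lemma 2.1 applies. ∎

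### 3.2 Lower bounds

As in [8], the difficult instance is a slow rotation. We embed it in an arbitrary frugal method and bound the effect of all deviations at once.

**Theorem 3.1.** *For every $\{\xi_k\}\subseteq[0,1]$, the following hold.*

(i) $\displaystyle\mathcal E_K\ge\frac{\gamma}{16\tau^2\Gamma_K}$ *for all $K\ge1$.*

(ii) *If $\max_{k\le K}s_k^2=o(\Gamma_K)$, then* $\displaystyle\mathcal E_K\ge\frac{1-o(1)}{e\,(c\Gamma_K+\gamma(\tau-1)K)}$.

*Proof.* Regard $\mathcal H=\mathbb C$ as a real plane, and let the index $i$ attain $\tau$. Set all $B_j=0$. Let $F_j$ be the normal cone of $\{0\}$ for $j\ne i$, and let $F_i(x)=\mathrm i fx$, where $f\in\mathbb R$ and $\mathrm i^2=-1$. Then $u^k$ has no effect, $x_j^k=0$ for $j\ne i$, and
$$r^k=R(y^k),\qquad R=\mu P,\qquad P=\frac{M_i^\top M_i}{\|M_i\|^2},\qquad\frac1\mu=\frac\tau2+\frac{\mathrm if}{\|M_i\|^2}.$$
Here $P$ is an orthogonal projection and $2\langle Ry,y\rangle=\tau\|Ry\|^2$. By the choice of $f$, the number $\omega=|\mu|$ can take any value in $(0,2/\tau]$.

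Take $z^*=0$ and a unit vector $z^0\in\operatorname{range}P$. All $z^k$ then lie in $\operatorname{range}P$. Consider any deviations satisfying (2). By (4), (5) and the Cauchy–Schwarz inequality,
$$\|z^k\|^2+c\|w^k\|^2\le1,\qquad\gamma\|y^k\|^2\le1,\qquad\|z^{k+1}-z^k\|\le\omega.\tag{8}$$
Since $q^k=(\mathrm{Id}-(1-\gamma)R)w^k+Rz^k$, Lemma 2.1 gives $\|q^k\|\le\|w^k\|+\omega\|z^k\|$. Substitution in (4) and (5) yields
$$\|w^k\|\le\omega\sum_{j<k}\pi_{jk}\|z^j\|\le\omega(s_k-1),\tag{9}$$
$$\|z^k\|^2-\|z^{k+1}\|^2\le c\,\omega\|z^k\|\big(2\|w^k\|+\omega\|z^k\|\big)+\gamma(\tau-1)\omega^2\|y^k\|^2.\tag{10}$$
Moreover,
$$\|r^k\|=\omega\|Py^k\|\ge\omega\big(\|z^k\|-(1-\gamma)\|w^k\|\big).\tag{11}$$

(i) Choose $\omega^2=\gamma/(4\tau^2\Gamma_K)$. Summing (10) gives, for $k\le K$,
$$c\|w^k\|^2\le1-\|z^k\|^2\le\omega^2\big(c\Gamma_K+(\tau-1)K\big)\le\gamma/4.$$
By (11), $\|r^k\|\ge\omega\big(\sqrt{1-\gamma/4}-\frac12\sqrt{1-\gamma}\big)\ge\omega/2$.

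(ii) For large $K$, choose $\omega^{-2}=c\Gamma_K+\gamma(\tau-1)K$. Put $\bar s=\max_{k\le K}s_k$ and $\varepsilon=\omega\bar s$, so that $\varepsilon\to0$. For $j<k\le K$, we have $\|z^j\|\le\|z^k\|+(k-j)\omega$. Also,
$$\sum_{j<k}(k-j)\pi_{jk}=\sum_{l<k}\sum_{j\le l}\pi_{jl}\pi_{lk}\le\bar s(s_k-1).$$
Hence (9) gives both $\|w^k\|\le\varepsilon$ and $\|w^k\|\le\omega(s_k-1)(\|z^k\|+\varepsilon)$. Now (10) implies
$$\|z^k\|^2-\|z^{k+1}\|^2\le a_k(\|z^k\|+\varepsilon)^2,\qquad a_k=\omega^2\big(c(2s_k-1)+\gamma(\tau-1)\big).$$
Since $\sum_{k<K}a_k=1$ and $\max_{k<K}a_k\to0$,
$$\min_{k\le K}\|z^k\|^2\ge\prod_{k<K}(1-a_k)-2\varepsilon-\varepsilon^2=e^{-1}-o(1).$$
The claim follows from (11). ∎

**Remark 3.2.** Part (i) also holds for the version of the method in [7] with variable relaxations $\gamma_k\in[\gamma,1)$. Put $c_k=\gamma_k(1-\gamma_k)\le\frac14$ and $w^k=-v^k/(1-\gamma_k)$. Then (4) becomes $\sqrt{c_{k+1}}\|w^{k+1}\|\le\rho_k\sqrt{c_k}\|q^k\|$, so $\sqrt{c_k}\|w^k\|\le\omega(s_k-1)/2$. Consequently $1-\|z^k\|^2\le\omega^2(\Gamma_K/4+(\tau-1)K)\le\gamma_k/4$, and the proof ends as before.

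### 3.3 Convergence analysis

An arbitrary sequence $\{\xi_k\}$ can force abrupt changes in the deviations. We therefore first analyze a regular block of iterations and show that it tolerates perturbations. In the next lemma and theorem, $\lesssim$ hides constants that depend only on $\gamma$.

Let $\delta=(1-\gamma)/2$. The *ideal block* of length $\ell\ge1$ starts from $z^0=z$ and $w^0=0$. It runs the recursion of Algorithm 3.1, ignoring the restriction $\sigma_k\le\rho_k$, with
$$\sigma_k=1-\frac1{\lambda_k},\qquad\lambda_k=\min\{1+\delta(k+1),\ 1+\gamma(\ell-1-k)\},\qquad0\le k<\ell.$$
Since $\sigma_{\ell-1}=0$, it ends with $w^\ell=0$. Define
$$\Phi_\ell(z)=z^\ell,\qquad\mathcal D_\ell(z)^2=c\sum_{k<\ell}(1-\sigma_k^2)\|q^k\|^2=\frac\gamma{1-\gamma}\sum_{k<\ell}(2\lambda_k-1)\|b^k\|^2.$$

The *admissible block* uses the coefficients $\rho_k\sigma_k$ instead, with $\rho_k$ indexed from the start of the block. Its *defect* is $\eta=\sum_{k=0}^{\ell-2}(1-\rho_k)$.

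**Lemma 3.2.** *There is $\kappa\ge1$, depending only on $\gamma$, such that the following hold for all $\ell$, $z$ and $\bar z$.*

(a) $\ell\,\|R\Phi_\ell(z)\|\le\kappa\mathcal D_\ell(z)$.

(b) *With $\psi=\|R\bar z\|+\kappa\|z-\bar z\|/\ell$, we have $\|R\Phi_\ell(z)\|\le\psi$ and $\mathcal D_\ell(z)\le\kappa\ell\psi$.*

(c) *The output $\tilde z$ of the admissible block started at $z$ satisfies $\|\tilde z-\Phi_\ell(z)\|\le\kappa\eta\mathcal D_\ell(z)$. If $\kappa\eta\le\frac12$ and $z^*\in\operatorname{Fix}T$, then*
$$\|\tilde z-z^*\|^2\le\|z-z^*\|^2-\tfrac14\mathcal D_\ell(z)^2.$$

*Proof.* In the ideal block, put $h^k=r^k-b^k$ and $\hat h^k=r^{k+1}-b^k$. Lemma 3.1 gives $\|\hat h^k\|\le\|h^k\|$. From $q^{k+1}=\sigma_kq^k+r^{k+1}$, we obtain, for $k\le\ell-2$,
$$\begin{aligned}\lambda_{k+1}b^{k+1}&=(\lambda_k-\gamma)b^k+(1-\gamma)\hat h^k,\\ \lambda_{k+1}h^{k+1}&=(\lambda_{k+1}-\lambda_k+\gamma)b^k+(\lambda_{k+1}-1+\gamma)\hat h^k.\end{aligned}\tag{12}$$
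All four coefficients on the right are nonnegative, and each column sums to $\lambda_{k+1}$. Thus $\phi_k=\|b^k\|+\|h^k\|$ satisfies
$$\|R\Phi_\ell(z)\|\le\phi_{\ell-1}\le\dots\le\phi_0=\|Rz\|.\tag{13}$$

Let bars denote the ideal block started at $\bar z$. Summing (6) gives
$$\frac\gamma{1-\gamma}\sum_{k<\ell}(2\lambda_k-1)\|b^k-\bar b^k\|^2\le\|z-\bar z\|^2.\tag{14}$$
Hence $\mathcal D_\ell(z)\le\mathcal D_\ell(\bar z)+\|z-\bar z\|$. Also $\mathcal D_\ell(\bar z)\lesssim\ell\|R\bar z\|$, by (13) and $\lambda_k\le\ell$. This proves the second part of (b).

We next prove the first part of (b), together with
$$\phi_j\lesssim\mathcal D_\ell(z)/(j+1),\qquad0\le j<\ell,\tag{15}$$
which implies (a). Let $j_0=\lfloor\gamma\ell/(\gamma+\delta)\rfloor$. If $j_0=0$, then $\ell\lesssim1$ and $\|Rz\|=\|q^0\|\lesssim\mathcal D_\ell(z)$. Both claims then follow from (13) and the $2$-Lipschitz continuity of $R$.

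Suppose that $j_0\ge1$. Then $\ell\lesssim j_0$, and $\lambda_k=1+\delta(k+1)$ for $k<j_0$. Put $\lambda_{-1}=1$ and $\vartheta=(1-\gamma)/(1+\delta)$. We have
$$b^0=\vartheta r^0,\qquad h^0=(1-\vartheta)r^0,\qquad(\gamma+\delta)\vartheta=(1-\gamma)(1-\vartheta).\tag{16}$$
Let $A$ and $\epsilon_k$ be nonnegative numbers with $\|b^k\|\le\vartheta(A+\epsilon_k)$ for $k<j_0$. Set
$$\Sigma=\Big(\sum_{k<j_0}\lambda_k\epsilon_k^2\Big)^{1/2},\qquad a_k=\frac{\|h^k\|}{1-\vartheta}-A.$$
By (12) and (16), $a_0\le\epsilon_0$ and $\lambda_{k+1}a_{k+1}\le\lambda_{k-1}a_k+2\delta\epsilon_k$ for $k+1<j_0$. Multiply by $\lambda_k$, sum, and apply the Cauchy–Schwarz inequality:
$$\lambda_{j-1}\lambda_ja_j\le\lambda_0\epsilon_0+2\delta\sum_{k<j}\lambda_k\epsilon_k\lesssim(j+1)\Sigma,\qquad j<j_0.$$
Thus $\phi_k-A\lesssim\Sigma/(k+1)+\epsilon_k$ for $k<j_0$. Averaging over $k\le j$ with weights $\lambda_k$, and using (13), we get
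$$\phi_j-A\lesssim\Sigma/(j+1).\tag{17}$$
This is obtained first for $j<j_0$. It extends to $j<\ell$ by (13) and $\ell\lesssim j_0$.

The choice $A=0$, $\epsilon_k=\|b^k\|/\vartheta$ gives (15). For (b), take $A=\|R\bar z\|$. Induction using (12) and (16) shows that $\|\bar b^k\|\le\vartheta A$ and $\|\bar h^k\|\le(1-\vartheta)A$ for $k<j_0$. We may therefore take $\epsilon_k=\|b^k-\bar b^k\|/\vartheta$. Then $\Sigma\lesssim\|z-\bar z\|$ by (14), and (17) with $j=\ell-1$ proves (b).

For (c), let tildes denote the admissible block, and define $X_k\ge0$ by
$$X_k^2=\|\tilde z^k-z^k\|^2+c\|\tilde w^k-w^k\|^2+c\sum_{j<k}(1-\sigma_j^2)\|\tilde q^j-q^j\|^2.$$
We have $\|\tilde w^{k+1}-w^{k+1}\|\le\sigma_k\|\tilde q^k-q^k\|+(1-\rho_k)\sigma_k\|q^k\|$. Minkowski's inequality and (6) therefore give
$$X_{k+1}\le X_k+\sqrt c\,(1-\rho_k)\sigma_k\|q^k\|.$$
By (15), $\|q^k\|=\lambda_k\|b^k\|/(1-\gamma)\lesssim\mathcal D_\ell(z)$. Since $X_0=0$ and $\sigma_{\ell-1}=0$, we obtain $X_\ell\le\kappa\eta\mathcal D_\ell(z)$ for a suitable $\kappa$. This proves the first assertion of (c).

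If $\kappa\eta\le\frac12$, comparison with the stationary run in (6) gives
$$\|z-z^*\|^2-\|\tilde z-z^*\|^2\ge c\sum_{k<\ell}(1-\sigma_k^2)\|\tilde q^k\|^2\ge(\mathcal D_\ell(z)-X_\ell)^2\ge\tfrac14\mathcal D_\ell(z)^2.\qquad∎$$

The coefficient of $\|R\bar z\|$ in (b) is exactly one. This lets us chain arbitrarily many blocks, each correcting the error left by the preceding one.

**Theorem 3.2.** *There is a constant $\kappa_\gamma$, depending only on $\gamma$, with the following property. For every $\{\xi_k\}\subseteq[0,1]$ and $K\ge1$, there are coefficients $\sigma_k\in[0,\rho_k]$, independent of the instance, for which Algorithm 3.1 satisfies $\min_{k\le K}\|r^k\|^2\le\kappa_\gamma/\Gamma_K$. Consequently,*
$$\frac{\gamma}{16\tau^2\,\Gamma_K}\le\mathcal E_K\le\frac{\kappa_\gamma}{\Gamma_K}.$$

*Proof.* Let $\bar\eta=1/(2\kappa^3)$. Divide $\{0,\dots,K-1\}$ into consecutive intervals $I_1,I_2,\dots$. Close each interval as soon as its sum of $1-\rho_k$ exceeds $\bar\eta$, or when $K-1$ is reached. The product of the $\rho_k$ over any interval except the last is at most $e^{-\bar\eta}$. Therefore
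$$\Gamma_K\le\sum_{a,b}|I_a||I_b|\,e^{-\bar\eta\max\{|a-b|-1,0\}}\lesssim\sum_a|I_a|^2.\tag{18}$$

On an interval $I$, let $p$ be the largest integer with $2^{p+1}-1\le|I|$, and put $\ell_i=2^{p-i}$. Then $\ell_0\ge|I|/4$. Run admissible blocks of lengths $\ell_0,\dots,\ell_p$, and use $\sigma_k=0$ on the rest of $I$. No defect involves the last index of $I$, so the defects satisfy $\sum_i\eta_i\le\bar\eta$.

Let $\zeta_i$ and $\zeta_{i+1}$ be the input and output of block $i$. With $\ell_{p+1}=\frac12$, define
$$\psi_{i+1}=\|R\Phi_{\ell_i}(\zeta_i)\|+\frac{\kappa}{\ell_{i+1}}\|\zeta_{i+1}-\Phi_{\ell_i}(\zeta_i)\|,\qquad0\le i\le p.$$
Lemma 3.2(a) and (c) give $\psi_1\le2\kappa\mathcal D_{\ell_0}(\zeta_0)/\ell_0$. For $1\le i\le p$, parts (b) and (c), with $\bar z=\Phi_{\ell_{i-1}}(\zeta_{i-1})$, give
$$\psi_{i+1}\le(1+2\kappa^3\eta_i)\psi_i.$$
The last block has length one and no defect. Hence $\|R\zeta_{p+1}\|=\psi_{p+1}\le e\psi_1$.

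The remaining steps on $I$ apply $\Phi_1=T$, which does not increase $\|Rz\|$, by (13). No block increases the distance to $z^*$. Let $z^-$ and $z^+$ be the iterates before and after $I$. Lemma 3.2(c), applied to the first block, now gives
$$|I|^2\|Rz^+\|^2\lesssim\mathcal D_{\ell_0}(\zeta_0)^2\le4\big(\|z^--z^*\|^2-\|z^+-z^*\|^2\big).$$
The deviation at $z^+$ is zero, so $Rz^+$ is one of $r^1,\dots,r^K$. Summing over the intervals and using (18) proves the upper bound. The lower bound is Theorem 3.1(i). ∎

**Remark 3.3.** The same bound can be enforced at the last iterate. Switch off the deviations at the first index with $v^k=0$ and $\|r^k\|^2\le\kappa_\gamma/\Gamma_K$. By (13), the residual does not increase afterwards.

For regular parameters, blocks are unnecessary and the constant can be identified.

**Assumption 3.1.** All $\xi_k<1$, and the sequence $\lambda_k=1/(1-\rho_k)$ is nondecreasing with $\lambda_{k+1}-\lambda_k\to0$.

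Under this assumption we take $\sigma_k=\rho_k$, so that (2) holds with equality. Put
$$\alpha_k=\frac{s_k}{\lambda_k},\qquad\beta_k=\frac{(1-\gamma)\alpha_k}{1-(1-\gamma)\alpha_k},\qquad g^k=\frac{q^k}{s_k},$$
$$E_k=\|z^k-z^*\|^2+c\|w^k\|^2,\qquad V_k=\|r^k\|^2+\beta_k\|r^k-g^k\|^2.$$
Below, thresholds and $O$- and $o$-terms may depend on the parameters, but they are uniform over instances.

**Lemma 3.3.** *Suppose that Assumption 3.1 holds and $\sigma_k=\rho_k$. Fix $\eta\in(0,1)$, and put $\nu_k=(1-\eta)c(2s_k-1)$.*

(i) *The sequence $\{s_k\}$ is nondecreasing, $\alpha_k\in(0,1]$, $\alpha_k\to1$ and $s_k^2=o(\Gamma_k)$.*

(ii) *For all large $k$,*
$$E_{k+1}\le E_k-\nu_k\|g^k\|^2,\qquad V_{k+1}\le V_k-\frac{\nu_k}{\gamma^2}\|g^{k+1}-g^k\|^2,\tag{19}$$
$$\nu_k\big(\sqrt{V_k}-\|g^k\|\big)^2\le O(s_k^2)\,(V_{k-1}-V_k).\tag{20}$$

(iii) $V_k+\|g^k\|^2=O(1/\Gamma_{k+1})$.

*Proof.* (i) By (7), $s_{k+1}-s_k=1-\alpha_k$ and
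$$\lambda_{k+1}(1-\alpha_{k+1})=(\lambda_k-1)(1-\alpha_k)+\lambda_{k+1}-\lambda_k.$$
Induction gives $\alpha_k\le1$, and hence
$$1-\alpha_{k+1}\le\Big(1-\frac1{\lambda_{k+1}}\Big)(1-\alpha_k)+\frac{o(1)}{\lambda_{k+1}}.$$
Since $\lambda_k=o(k)$, we have $\sum_k1/\lambda_k=\infty$, so $\alpha_k\to1$. Thus $s_{k+1}^2-s_k^2=o(2s_k-1)$, and summation gives $s_k^2=o(\Gamma_k)$.

We also have $\lambda_{k+1}(\alpha_{k+1}-\alpha_k)=1-\alpha_k-\alpha_k(\lambda_{k+1}-\lambda_k)\to0$. Therefore
$$\beta_k\to\frac{1-\gamma}\gamma,\qquad s_{k+1}(\beta_{k+1}-\beta_k)\to0.\tag{21}$$

(ii) By (6),
$$E_k-E_{k+1}\ge c(1-\rho_k^2)\|q^k\|^2=c(2\lambda_k-1)\alpha_k^2\|g^k\|^2.$$
This proves the first inequality in (19), and shows that $E_k\le1$ for all $k$.

Next, $s_{k+1}g^{k+1}=(s_{k+1}-1)g^k+r^{k+1}$, so
$$r^{k+1}-g^k=s_{k+1}(g^{k+1}-g^k),\qquad r^{k+1}-g^{k+1}=(s_{k+1}-1)(g^{k+1}-g^k).\tag{22}$$
Since $b^k=\frac{\beta_k}{1+\beta_k}g^k$, the function $r\mapsto\|r\|^2+\beta_k\|r-g^k\|^2$ equals $(1+\beta_k)\|r-b^k\|^2$ plus a constant. By Lemma 3.1, its value at $r^{k+1}$ is at most $V_k$. Hence
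$$V_k-V_{k+1}\ge\big[\beta_k(2s_{k+1}-1)-(\beta_{k+1}-\beta_k)(s_{k+1}-1)^2\big]\|g^{k+1}-g^k\|^2.$$
By (21), the bracket is $(1+o(1))c(2s_k-1)/\gamma^2$. This completes (19).

The triangle inequality gives $|\sqrt{V_k}-\|g^k\||\le\sqrt{1+\beta_k}\,\|r^k-g^k\|$. Together with (22), (19) and $\nu_k=O(\nu_{k-1})$, this yields (20).

(iii) The residuals are uniformly bounded because $E_k\le1$. Each $g^k$ is a convex combination of residuals, so $V_k=O(1)$. Put $U_k=\sum_{j<k}\nu_j=(1-\eta)c\Gamma_k$. For large $k$, (i) and (ii) give
$$\begin{aligned}U_{k+1}V_k-U_kV_{k-1}&=\nu_kV_k-U_k(V_{k-1}-V_k)\\&\le2\nu_k\|g^k\|^2+\big(O(s_k^2)-U_k\big)(V_{k-1}-V_k)\\&\le2(E_k-E_{k+1}).\end{aligned}$$
Summation shows that $U_{k+1}V_k=O(1)$. Finally, $\|g^k\|^2=O(V_k)$ because $\inf_k\beta_k>0$. ∎

**Theorem 3.3.** *Suppose that Assumption 3.1 holds. The last iterate of Algorithm 3.1 with $\sigma_k=\sqrt{\xi_k}$ satisfies, uniformly over instances,*
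$$\|r^K\|^2\le\frac{1+o(1)}{e\,\gamma(1-\gamma)\,\Gamma_K}.\tag{23}$$
*If also $\tau=1$ or $\xi_k\to1$, then this rule is asymptotically optimal among all deviations:*
$$\lim_{K\to\infty}\Gamma_K\,\mathcal E_K=\frac1{e\,\gamma(1-\gamma)}.$$

*Proof.* Fix $\eta$ and $\nu_k$ as in Lemma 3.3. For large $K$, let $K_0$ be the least index with $\Gamma_{K_0}\ge s_K\sqrt{\Gamma_K}$. By Lemma 3.3(i),
$$K_0\to\infty,\qquad\Gamma_{K_0}=o(\Gamma_K),\qquad\varepsilon:=s_K/\sqrt{\Gamma_{K_0}}\to0.$$
Sums without limits below run over $K_0\le k<K$. Define
$$U=\sum\nu_k,\qquad a_k=\frac{\nu_k}U,\qquad t_k=\sum_{j=K_0}^{k-1}a_j,\qquad f_k=UV_k,\qquad\varphi_k=U\|g^k\|^2.$$
Then $U\sim(1-\eta)c\Gamma_K$ and $\max_{K_0\le k<K}a_k\to0$. By (19), $\sum a_k\varphi_k\le1$. By (20) and Lemma 3.3(iii),
$$\sum a_k(\sqrt{f_k}-\sqrt{\varphi_k})^2=O(s_K^2V_{K_0-1})=O(\varepsilon^2).$$
The Cauchy–Schwarz inequality now gives
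$$\sum a_k|f_k-\varphi_k|=O(\varepsilon).\tag{24}$$

Set $p^k=z^k-z^*+\gamma w^k$ and $G_k=\langle g^k,p^k\rangle$. The vectors $p^k$ are uniformly bounded, and
$$p^{k+1}=p^k-\gamma\alpha_kg^k,\qquad w^k=(s_k-1)g^{k-1}.$$
Thus Lemma 3.3(iii) gives, for $K_0\le k\le K$,
$$\|p^{k+1}\|^2=E_k+O(\varepsilon),\qquad s_K|G_k|=O(\varepsilon).\tag{25}$$
By (19) and the inequality $-\|a\|^2\le\|p\|^2-2\langle a,p\rangle$,
$$\begin{aligned}f_{k+1}-f_k&\le-a_k\Big\|\frac U\gamma(g^{k+1}-g^k)\Big\|^2\\&\le a_k\|p^{k+1}\|^2-\frac{2\nu_k}\gamma\langle g^{k+1}-g^k,p^{k+1}\rangle\\&=a_k\|p^{k+1}\|^2-2\alpha_ka_k\varphi_k-\frac{2\nu_k}\gamma(G_{k+1}-G_k).\end{aligned}\tag{26}$$

We combine (26) with $E_{k+1}-E_k\le-a_k\varphi_k$, using the weights $X(t)=(1-t)e^t$ and $Y(t)=te^t$. These are continuous analogues of the multipliers in [8], and they satisfy $X'=-Y$ and $Y'=X+2Y$. Write $X_k=X(t_k)$, $Y_k=Y(t_k)$ and $W_k=X_kE_k+Y_kf_k$. Taylor's formula and $\alpha_k\to1$ yield
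$$\begin{aligned}W_{k+1}-W_k\le{}&a_kY_{k+1}\big(\|p^{k+1}\|^2-E_k\big)+a_k(X_{k+1}+2Y_{k+1})(f_k-\varphi_k)\\&+o(1)\,a_k(1+f_k+\varphi_k)-\frac2\gamma Y_{k+1}\nu_k(G_{k+1}-G_k),\end{aligned}$$
uniformly for $K_0\le k<K$.

The first three terms sum to $o(1)$, by (24), (25) and $\sum a_k\varphi_k\le1$. The sequence $Y_{k+1}\nu_k$ is nonnegative, nondecreasing and $O(s_K)$. Summation by parts and (25) show that the last term sums to $O(\varepsilon)$. Therefore
$$eU\|r^K\|^2\le ef_K=W_K\le W_{K_0}+o(1)=E_{K_0}+o(1)\le1+o(1).$$
Since $\eta$ is arbitrary, (23) follows.

By Lemma 3.3(i), Theorem 3.1(ii) applies. Its term $\gamma(\tau-1)K$ vanishes if $\tau=1$. If $\xi_k\to1$, then $s_k\to\infty$, so this term is $o(\Gamma_K)$. In both cases the lower bound matches (23). ∎

**Remark 3.4.** In Theorem 3.3, $\{z^k\}$ converges weakly to a point of $\operatorname{Fix}T$, even if $\xi_k\to1$. Indeed, Lemma 3.3 gives $w^k\to0$ and $r^k\to0$, so $Rz^k\to0$. By (6), $\|z^k-z^*\|$ converges for every $z^*\in\operatorname{Fix}T$. The demiclosedness principle and Opial's lemma [15] then apply.

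## 4 Examples

**Example 4.1 (A fixed margin).** If $\xi_k\le1-\epsilon$, as in [7], then $s_k\le2/\epsilon$ and $\Gamma_K\le4K/\epsilon$. Theorem 3.1 gives
$$\mathcal E_K\ge\frac{\gamma\epsilon}{64\tau^2K}.$$
No deviations improve the worst-case order of the underlying method. By Remark 3.2, the variable relaxations allowed in [7] do not change this.

**Example 4.2 (Constant parameters).** Let $\xi_k\equiv\xi<1$ and $\tau=1$. Then $s_k\to1/(1-\sqrt\xi)$, and Theorem 3.3 gives
$$\mathcal E_K\sim\frac{1-\sqrt\xi}{1+\sqrt\xi}\cdot\frac1{e\,\gamma(1-\gamma)K}.$$
The case $\xi=0$ is the method without deviations, so the optimal gain is exactly $(1+\sqrt\xi)/(1-\sqrt\xi)$. For $\sqrt\xi\in[0.8,0.9]$, it ranges from $9$ to $19$. This agrees with the order-of-magnitude improvement observed for these coefficients on a skew-symmetric problem in [14].

**Example 4.3 (Intermediate rates).** Let $\xi_k=1-(k+1)^{-a}$ with $0<a<1$. Then $\lambda_k=2(k+1)^a-\frac12+o(1)$, Assumption 3.1 holds, and $\Gamma_K\sim4K^{1+a}/(1+a)$. For all matrices satisfying Assumption 2.1,
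$$\mathcal E_K\sim\frac{1+a}{4e\,\gamma(1-\gamma)\,K^{1+a}}.$$
This constant is attained without the forward deviations $u^k$.

**Example 4.4 (Full acceleration).** For nondecreasing $\{\xi_k\}$,
$$\mathcal E_K=O(K^{-2})\quad\Longleftrightarrow\quad1-\xi_k=O(1/k).$$
Necessity follows from Theorem 3.1(i) and $(1-\rho_K)\Gamma_K\le2K$. Conversely, suppose that $1-\rho_k\le A/k$. For large $K$, we then have $\pi_{ij}\ge(1-2A/K)^K$ whenever $K/2\le i,j<K$. Thus $\Gamma_K$ has order $K^2$, and Theorem 3.2 applies.

These results concern the worst case and do not exclude larger gains on particular problems. The upper bounds assume constant relaxation. Outside the cases of Theorem 3.3, including constant $\xi$ with $\tau>1$, we have determined the order of $\mathcal E_K$ but not its exact constant.
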